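\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\GEN}{\mathbb{GEN}}
\newcommand{\SOS}{\mathbb{SOS}}
\newcommand{\SDSOS}{\mathbb{SDSOS}}
\newcommand{\SONC}{\mathbb{SONC}}
\newcommand{\SA}{\mathbb{SA}}
\newcommand{\Hier}[2]{\operatorname{Hier}^{#2}_{\operatorname{Prep}(\G)}(#1)}

\title[Products of Constraints on the Boolean Hypercube]{Products of Constraints and the Dependencies of Hierarchies on the Boolean Hypercube}
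\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kurpisz and de Wolff showed that the Schm\"udgen-like hierarchies SDSOS$^*$, SONC$^*$ and SA$^*$ are polynomially equivalent on the Boolean hypercube. We show that they coincide degree by degree, and that this common hierarchy is contained in every Schm\"udgen-like hierarchy but in \emph{no} Putinar-like hierarchy. Our main result gives three inequalities in $n$ Boolean variables with an SA$^*$ refutation of degree two, for which every Putinar-like refutation has degree $\Omega(n)$ and size $2^{\Omega(n)}$. Both orders are optimal, and the bounds hold even if all polynomials that are nonnegative on the hypercube are admitted as multipliers. In particular, Positivstellensatz proofs are exponentially stronger than Sum of Squares proofs. More generally, products of $w$ constraints cannot simulate products of $w+1$ constraints. As a consequence we determine all dependencies among SOS, SDSOS, SONC, SA and their Schm\"udgen-like versions on the hypercube.
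\end{abstract}

\maketitle

\section{Introduction}

In a \emph{Binary Constrained Polynomial Optimization Problem (BCPOP)} one is given real polynomials $f,g_1,\dots,g_m$ and asks for
\[
\min f(x)\quad\text{subject to}\quad g_1(x),\dots,g_m(x)\ge 0,\quad x\in\{0,1\}^n .
\]
A number $\theta$ is certified to be a lower bound by writing $f-\theta$ as a sum of constraints, each multiplied by a member of a fixed \emph{ground set} of nonnegative polynomials. Bounding the degree of the summands gives a hierarchy of convex relaxations.

Four ground sets are in common use. Squares give the \emph{Sum of Squares (SOS)} hierarchy \cite{Las01,Par00}. Squares of binomials give the \emph{SDSOS} hierarchy \cite{AM19}. Nonnegative circuit polynomials give the \emph{SONC} hierarchy \cite{IdW16,DKW18}. Products of the literals $x_i$ and $1-x_i$ give the \emph{Sherali Adams (SA)} hierarchy \cite{SA90}. These hierarchies are called \emph{Putinar-like}, after \cite{Put93}, since each summand involves one constraint. Their \emph{Schm\"udgen-like} versions \cite{Sch91}, marked by a star, also admit products of constraints. The system SOS$^*$ is the Positivstellensatz proof system of Grigoriev and Vorobjov \cite{GV01}.

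Kurpisz and de Wolff \cite{KdW19} compared these eight systems. Their main result is that SDSOS$^*$, SONC$^*$ and SA$^*$ are equivalent on the hypercube up to a constant factor in the degree, and that SA$^*$ is contained in each Schm\"udgen-like hierarchy with an $O(n)$ degree bound. Their comparison does not decide whether SOS contains this common hierarchy, nor whether SOS$^*$ is stronger than SOS. Behind both questions lies a more general one: can a richer ground set replace products of constraints?

Such products have been studied from several sides. Grigoriev, Hirsch and Pasechnik \cite{GHP02} and Worah \cite{Wor15} investigated the Lov\'asz--Schrijver system $LS_*$ with multiplication of inequalities, and Worah showed that its rank is incomparable with the ranks of $LS_+$ and SA. Atserias and Hakoniemi \cite{AH19} graded SOS$^*$ by the \emph{product width}, the number of constraints multiplied together, and proved size-degree trade-offs for bounded width. Over the reals it is classical that products can be indispensable \cite{JP01,KM02}; for degree bounds on the solid cube see \cite{dKL10,TB26}. These results do not carry over to $\{0,1\}^n$, where every valid inequality has an SOS certificate. To our knowledge, no separation of SOS from SOS$^*$ on the Boolean hypercube was known.

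\subsection*{Our Results}
We use the notion of comparability from \cite{KdW19}.

\begin{definition}
A proof system $P$ \emph{contains} a proof system $Q$ if there is a constant $c$ such that, for all $n$ and all constraints, each polynomial with a $Q$ certificate of degree $D$ has a $P$ certificate of degree at most $cD$. The systems are \emph{polynomially equivalent} if each contains the other, and \emph{polynomially incomparable} if neither does. A containment that holds in only one direction is \emph{strict}.
\end{definition}

We determine all dependencies among the eight systems on the hypercube. They are shown in Figure~\ref{fig}.

\begin{figure}[ht]
\begin{tikzpicture}[b/.style={draw,rounded corners,fill=blue!12,font=\footnotesize},
a/.style={->>,thick,shorten <=3pt,shorten >=3pt}]
\node[b] (A) at (0,0) {SDSOS $\equiv$ SONC};
\node[b] (B) at (3.2,0) {SA};
\node[b] (C) at (7.2,1.3) {SOS};
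\node[b] (D) at (7.2,-1.3) {SDSOS$^*$ = SONC$^*$ = SA$^*$};
\node[b] (F) at (11.2,0) {SOS$^*$};
\draw[a] (A)--(B); \draw[a] (B)--(C); \draw[a] (B)--(D);
\draw[a] (C)--(F); \draw[a] (D)--(F);
\draw[dashed] (C)--node[fill=white,font=\footnotesize]{incomparable}(D);
\end{tikzpicture}
\caption{All dependencies for BCPOP (Theorem~\ref{thm:all}). An arrow means ``strictly contained in'', and $\equiv$ means polynomially equivalent.}\label{fig}
\end{figure}

In Section~\ref{sec:star} we sharpen the theorem of Kurpisz and de Wolff by an elementary argument. In every degree, SDSOS$^*$, SONC$^*$ and SA$^*$ certify exactly the same polynomials, and \emph{every} Schm\"udgen-like hierarchy certifies these in the same degree (Theorem~\ref{thm:equal}). As in \cite{DKW18}, the literals are among the constraints. Remark~\ref{rem:box} shows that the equivalence in \cite{KdW19} also depends on this convention.

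Our main result is that \emph{no} Putinar-like hierarchy contains SA$^*$, whatever its ground set, and that the gap has the largest possible order. There are affine forms $u_1,u_2$ in $n$ Boolean variables such that
\[
u_1\ge 0,\qquad u_2\ge 0,\qquad u_1u_2\le -1
\]
requires degree $\Omega(n)$ and size $2^{\Omega(n)}$ to be refuted in any Putinar-like hierarchy, although SA$^*$ refutes it in degree two. This is the case $w=1$ of Theorem~\ref{thm:main}, which separates product width $w+1$ from product width $w$ in the same way for each fixed $w$. For certificates of nonnegativity on a nonempty feasible set we obtain the degree bound $n/100$ uniformly in $w$, with polynomially bounded coefficients in the constraints (Theorem~\ref{thm:width}). For $0/1$ \emph{linear} programs in $N$ variables we obtain a gap of $2$ versus $\Omega(\sqrt N)$ (Corollary~\ref{cor:ilp}). Section~\ref{sec:all} completes Figure~\ref{fig}, and shows in particular that SDSOS and SONC are equivalent already without the star.

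The standard hard instances for SOS, such as knapsack \cite{Gri01}, cannot give these bounds. If equations $p_j=0$ have no Boolean solution, then $\sum_jp_j^2-\delta$ is nonnegative on the hypercube for some $\delta>0$, and a ground set containing this polynomial and all squares refutes them at once. We prove lower bounds on large integer grids instead. In Section~\ref{sec:lift} we transfer them to the hypercube by adapting a construction that Sherstov \cite{She13} devised for the threshold degree of intersections of halfspaces. For SOS multipliers, Raghavendra and Weitz \cite{RW17} used a related transfer, based on knapsack, to study bit complexity.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $x_I=\prod_{i\in I}x_i$ and $\overline{x}_I=\prod_{i\in I}(1-x_i)$. Products such as $g_J=\prod_{j\in J}g_j$ are denoted in the same way. A \emph{term} is a product $x_I\overline{x}_K$ with $I\cap K=\emptyset$. An exponent vector is \emph{even} if all its entries are even, $\mathbf 1_J$ is the indicator vector of $J$, and $\|\cdot\|$ is the Euclidean norm. Logarithms are binary.

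The set of constraints $\G$ always consists of the \emph{hypercube constraints}
\[
1,\qquad x_i,\qquad 1-x_i,\qquad \pm(x_i^2-x_i)\qquad (i\in[n])
\]
and of \emph{proper constraints} $g_1,\dots,g_m$. Its feasible set is $\G_+\subseteq\{0,1\}^n$. Repeatedly replacing $x_i^2$ by $x_i$ shows that a polynomial $p$ of degree at most $D$ that vanishes on $\{0,1\}^n$ has the form
\begin{equation}\label{eq:ideal}
p=\sum_{i=1}^n q_i\,(x_i^2-x_i),\qquad \deg q_i\le D-2 .
\end{equation}

\subsection{Hierarchies}

\begin{definition}
A \emph{ground set} $\GEN$ consists, for each $n$, of a set of polynomials that are nonnegative on $\{0,1\}^n$, including the constant $1$. A \emph{GEN$^*$ certificate} for $f$ is a polynomial identity
\[
f=\sum_j c_js_jH_j,\qquad c_j\ge0,\quad s_j\in\GEN,
\]
in which each $H_j$ is a product of elements of $\G$. Its \emph{degree} is $\max_j\deg(s_jH_j)$. Its \emph{product width} is the largest number of distinct proper constraints in one $H_j$. It is a \emph{GEN certificate} if every $H_j$ belongs to $\G$. A \emph{refutation} is a certificate for $-1$. The cone of polynomials with a GEN$^*$ certificate of degree at most $D$ is denoted by $\Hier{\GEN}{D}$.
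\end{definition}

The ground set $\SOS$ consists of all squares, $\SDSOS$ of the squares $(ax^\alpha+bx^\beta)^2$, and $\SA$ of all products of literals, with repetitions allowed. The ground set $\{1\}$ gives the linear programming hierarchy associated with Handelman's theorem \cite{Han88}. We put $\cH^D=\Hier{\{1\}}{D}$.

\subsection{Nonnegative circuit polynomials}
A \emph{circuit polynomial} has the form
\[
s=\sum_{j=0}^{t}c_jx^{\alpha(j)}+c\,x^{\beta},\qquad t\ge1,\quad c_j>0,\quad c\in\R,
\]
where the $\alpha(j)$ are even and affinely independent, and $\beta$ lies in the relative interior of their convex hull. The ground set $\SONC$ consists of the circuit polynomials that are nonnegative on $\R^n$ and of the monomial squares. Expanding a binomial square shows $\SDSOS\subseteq\SONC$; see \cite[Section 4.1]{KdW19}. The first part of the next lemma is from \cite[Section 5.2]{KdW19}.

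\begin{lemma}\label{lem:circuit}
Let $s\in\SONC$ have degree $e$.
\begin{enumerate}
\item On $\{0,1\}^n$, $s$ is a nonnegative combination of terms of degree at most $e$.
\item On $\{0,1\}^n$, $s$ is a nonnegative combination of elements of $\SDSOS$ of degree at most $2e$.
\item If $s(0)>0$, then $s$ vanishes at no more than one of the standard unit vectors.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims are clear for monomial squares. Otherwise let $A_j$ and $B$ be the supports of $\alpha(j)$ and $\beta$. Since $\beta$ is a convex combination of the $\alpha(j)$ with positive weights, we have $A_j\subseteq B$ and $1\le|B|\le e$. On the hypercube, therefore,
\[
s=\sum_{I\subseteq B}s(\mathbf 1_I)\,x_I\overline{x}_{B\setminus I}
=\sum_{j}c_j\,(x_{A_j}-x_B)^2+s(\mathbf 1_{[n]})\,x_B^2 .
\]
This gives (1) and (2). If $s(0)>0$, then some $\alpha(j)$ is zero. Hence $s$ is positive at the $i$th unit vector unless $B=\{i\}$.
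\end{proof}

\subsection{Comparing all ground sets at once}
Our lower bounds use no property of the multipliers other than their nonnegativity.

\begin{definition}
A \emph{representation of width $w$} of $f$ is an identity of functions on $\{0,1\}^n$,
\begin{equation}\label{eq:rep}
f=\sum_{J\subseteq[m],\ |J|\le w}\sigma_J\,g_J,\qquad \sigma_J:\{0,1\}^n\to\R_{\ge0}.
\end{equation}
Its \emph{degree} is the largest degree of a $\sigma_J$ as a multilinear polynomial. Its \emph{size} is the least total number of terms needed to write the $\sigma_J$ as real linear combinations of terms.
\end{definition}

A certificate of degree $D$ and product width at most $w$, over any ground set, gives a representation of width $w$ and degree at most $D$. To see this, move the hypercube constraints and the even powers of proper constraints into the multipliers. In particular, Putinar-like certificates give representations of width one. Expanding squares shows that a proof of monomial size $S$ in the sense of \cite{AH19} gives a representation of size at most $S^2$.

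Every $f$ that is nonnegative on $\G_+$ has a representation of width one, degree at most $n$ and size at most $2^n$; cf.\ \cite{DKW18}. Indeed, let $\delta_v$ be the term that indicates the point $v$. If $f(v)\ge0$, use the summand $f(v)\delta_v$. Otherwise some $g_j(v)$ is negative, and we use $(f(v)/g_j(v))\,\delta_v\,g_j$. Lower bounds of $\Omega(n)$ on the degree and $2^{\Omega(n)}$ on the size are thus optimal up to the constants.

\section{SDSOS$^*$ vs.\ SONC$^*$ vs.\ SA$^*$}\label{sec:star}

We first identify the hierarchy that the rest of the paper is about.

\begin{theorem}\label{thm:equal}
For every $\G$, every $D$ and every ground set $\GEN$,
\[
\cH^D=\Hier{\SDSOS}{D}=\Hier{\SONC}{D}=\Hier{\SA}{D}\subseteq\Hier{\GEN}{D}.
\]
Moreover, GEN$^*$ is polynomially equivalent to SA$^*$ if and only if there is an integer $c\ge1$ such that each $s\in\GEN$ agrees on the hypercube with a nonnegative combination of terms of degree at most $c\deg s$.
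\end{theorem}

\begin{proof}
Since $1\in\GEN$, we have $\cH^D\subseteq\Hier{\GEN}{D}$. Suppose that $\GEN$ satisfies the stated condition. Let $s\in\GEN$ have degree $e$, and let $s'$ be the corresponding combination of terms. Then $s'\in\cH^{ce}$. Write $s-s'$ as in \eqref{eq:ideal} and expand the $q_i$. Each monomial is a product of constraints $x_j$, and the sign of its coefficient is absorbed by $\pm(x_i^2-x_i)$. Hence $s-s'\in\cH^{ce}$, and so $s\in\cH^{ce}$. Multiplying by products of constraints gives $\Hier{\GEN}{D}\subseteq\cH^{cD}$.

The condition holds with $c=1$ for $\SA$, and by Lemma~\ref{lem:circuit}(1) also for $\SONC$ and $\SDSOS$. This proves the equalities and the sufficiency of the condition.

Conversely, suppose that SA$^*$ contains GEN$^*$ with constant $c$, and take no proper constraints. Then each $s\in\GEN$ lies in $\cH^{c\deg s}$. On the hypercube, a product of hypercube constraints is zero or a term of no larger degree, so the condition holds.
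\end{proof}

\begin{remark}\label{rem:box}
The wording of \cite[Section 5]{KdW19} requires only box constraints $N\pm x_i$ with $N>1$. The argument there rests on \cite[Lemma 4.5]{DKW18}, which uses the literals, and with the loose box constraints alone the equivalence fails. Indeed, suppose that $(1-x_1)(1-x_2)\in\SA$ had a SONC$^*$ certificate over these constraints and $\pm(x_i^2-x_i)$. All summands are nonnegative on the hypercube, and some summand $sH$ is positive at $0$. Then $H$ is positive on the whole hypercube, so $s$ vanishes at the first two unit vectors. This contradicts Lemma~\ref{lem:circuit}(3).
\end{remark}

\section{From Integer Grids to the Boolean Hypercube}\label{sec:lift}

In this section we construct an affine form in $O(r+\log M)$ Boolean variables which, for polynomials of degree $r$, behaves like one integer variable with range $[-M,M]$. The construction is due to Sherstov \cite[Theorems 4.3 and 5.1]{She13}. We need a version that survives fixing some of the variables, and we include a short proof.

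\subsection{An affine form with polynomial averages}
A distribution on a hypercube is \emph{$t$-wise uniform} if any $t$ coordinates are jointly uniform.

\begin{lemma}\label{lem:residue}
Let $t\ge1$ and $M\ge2$ be integers, and let $\ell=24t+4\lceil\log M\rceil+4$. There is $a\in\{0,\dots,M-1\}^\ell$ such that, for every $z\in\Z$, some $t$-wise uniform distribution on $\{0,1\}^\ell$ is supported on $\{y:\langle a,y\rangle\equiv z \pmod M\}$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a primitive $M$th root of unity and $\chi_S(y)=(-1)^{\sum_{i\in S}y_i}$. For uniform $y$ and $1\le j<M$ put
\[
c(S,j)=\E_y\big[\chi_S(y)\zeta^{j\langle a,y\rangle}\big]
=\prod_{i\in S}\frac{1-\zeta^{ja_i}}2\prod_{i\notin S}\frac{1+\zeta^{ja_i}}2 .
\]
If $a$ is uniformly random, the factors are independent and the squared modulus of each has mean $1/2$. Thus $\E_a|c(S,j)|\le2^{-\ell/2}$. The number of sets $S$ with $|S|\le2t$ is at most $\sum_S8^{2t-|S|}=8^{2t}(9/8)^\ell\le2^{6t+\ell/4}$. So we can fix $a$ with
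\begin{equation}\label{eq:fourier}
\sum_{|S|\le2t}\ \sum_{j=1}^{M-1}|c(S,j)|\le M2^{6t-\ell/4}\le\frac12 .
\end{equation}

The function $\varphi(y)=\sum_{j=0}^{M-1}\zeta^{j(\langle a,y\rangle-z)}$ equals $M$ if $\langle a,y\rangle\equiv z$, and $0$ otherwise. Consider the real matrix $A$ with entries $A_{S,T}=\E_y[\varphi\chi_S\chi_T]$ for $|S|,|T|\le t$. We have
\[
(A-I)_{S,T}=\sum_{j=1}^{M-1}\zeta^{-jz}c(S\triangle T,j),
\]
so every column of $A-I$ has $1$-norm at most $1/2$ by \eqref{eq:fourier}. By the Neumann series, $A$ is invertible and $v=A^{-1}e_\emptyset$ satisfies $\|v-e_\emptyset\|_1\le1$. Hence $q=\sum_Tv_T\chi_T$ is nonnegative. Moreover, $\E_y[\varphi q\chi_S]=(Av)_S$ equals $1$ for $S=\emptyset$ and $0$ for $1\le|S|\le t$. Thus $\varphi q$ is the density of the required distribution.
\end{proof}

For integers $r\ge1$ and $M\ge2$ we put
\[
\Gamma_M=\Z\cap[-M,M],\qquad \nu(r,M)=98r+8\lceil\log M\rceil+9 .
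\]

\begin{lemma}\label{lem:gadget}
There is an affine form $u$ in $\nu(r,M)$ variables, with integer coefficients of absolute value at most $(r+1)M$, that has the following property. For every subcube $C$ obtained by fixing at most $r$ variables, there are probability distributions $\mu_z$ on $C\cap\{u=z\}$, for $z\in\Gamma_M$, such that the $\mu_z$-average of any monomial of degree $e\le r$ is a polynomial in $z$ of degree at most $e$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:residue} with $t=2r$. For $y\in\{0,1\}^\ell$ and $y'\in\{0,1\}^{\ell+2r+1}$ let
\[
u(y,y')=\langle a,y\rangle-M\Big(\sum_iy'_i-r-1\Big).
\]
The number of variables is $2\ell+2r+1=\nu(r,M)$.

Given $z\in\Gamma_M$, draw $y$ from the distribution of Lemma~\ref{lem:residue}, conditioned on the values that $C$ prescribes for $y$. This event has positive probability, and the free coordinates of $y$ remain $r$-wise uniform. Since $0\le\langle a,y\rangle<\ell M$, the integer
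\[
\kappa=\frac{\langle a,y\rangle-z}{M}+r+1
\]
lies between $r$ and $\ell+r+1$. Suppose that $C$ fixes $b_0$ coordinates of $y'$ to zero and $b_1$ to one, so that $N=\ell+2r+1-b_0-b_1>r$ are free. Then $0\le\kappa-b_1\le N$. Set a uniformly random set of $\kappa-b_1$ free coordinates of $y'$ to one, and the other free coordinates to zero. This defines $\mu_z$, and $u=z$ on its support.

It suffices to consider multilinear monomials $y_Sy'_T$ in the free variables with $|S|+|T|\le r$. Given $y$, the average of such a monomial is
\[
y_S\prod_{i=0}^{|T|-1}\frac{\kappa-b_1-i}{N-i}.
\]
This is a polynomial in $(y,z)$ of degree at most $r$ in $y$ and at most $|T|$ in $z$. The averages of monomials of degree at most $r$ in $y$ do not depend on $z$, and the claim follows.
\end{proof}

\subsection{Transfer of lower bounds}

\begin{definition}
Let $F,G_1,\dots,G_m\in\R[z_1,\dots,z_k]$. A \emph{grid representation} of $F$ on $\Gamma_M^k$ of width $w$ and degree $r$ is an identity $F=\sum_{|J|\le w}p_JG_J$ on $\Gamma_M^k$, where the $p_J$ are polynomials of degree at most $r$ that are nonnegative on $\Gamma_M^k$.
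\end{definition}

\begin{proposition}\label{prop:lift}
Let $n\ge k\,\nu(r,M)$, and let $u_1,\dots,u_k$ be copies of the form from Lemma~\ref{lem:gadget} on disjoint blocks of $x_1,\dots,x_n$. Put $f=F(u_1,\dots,u_k)$ and $g_j=G_j(u_1,\dots,u_k)$. If $F$ has no grid representation on $\Gamma_M^k$ of width $w$ and degree $r$, then every representation of $f$ of width $w$ has degree greater than $r$ and size at least $\exp(r^2/(2n))$.
\end{proposition}

\begin{proof}
Consider a representation \eqref{eq:rep}. We claim that there is no subcube $C$, obtained by fixing at most $r$ variables, on which all $\sigma_J$ have degree at most $r$. Suppose that there is one. For $z\in\Gamma_M^k$, draw the blocks independently from the distributions $\mu_{z_1},\dots,\mu_{z_k}$ that Lemma~\ref{lem:gadget} provides for the respective factors of $C$. Give the remaining variables constant values consistent with $C$. The average of a monomial factors over the blocks. Hence the average $p_J(z)$ of $\sigma_J$ is a polynomial of degree at most $r$, and it is nonnegative on $\Gamma_M^k$. Since $f=F(z)$ and $g_j=G_j(z)$ on the support, averaging \eqref{eq:rep} gives a grid representation. This contradiction proves the claim, and with it the degree bound.

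For the size we use the greedy restriction argument of \cite{CEI96}. Call a term \emph{long} if it is nonzero on the current subcube and has more than $r$ literals in free variables. As long as there are long terms, one of the at most $2n$ free literals occurs in at least a fraction $r/(2n)$ of them. Fix its variable so that the literal vanishes. The number of long terms is multiplied by at most $\exp(-r/(2n))$. If the size were less than $\exp(r^2/(2n))$, then no long term would remain after at most $r$ steps, contrary to the claim.
\end{proof}

\section{SA$^*$ vs.\ Putinar-like Hierarchies}

We now prove two lower bounds on grids and transfer them to the hypercube.

\subsection{Width $w$ does not contain width $w+1$}
The first family is univariate. It is a quantitative, discrete version of the fact that products of generators can be needed on unbounded subsets of the line \cite{KM02}. The use of polynomial growth estimates for such degree bounds goes back to Stengle \cite{Ste96}.

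\begin{lemma}\label{lem:line}
Let $m\ge2$, $r\ge1$ and $M=24m^2r^2$. Let $G_i(z)=(z-3i)^2-1$ for $i\in[m]$. Then $F=G_1\cdots G_m$ has no grid representation on $\Gamma_M$ of width $m-1$ and degree $r$.
\end{lemma}

\begin{proof}
Suppose that $F=\sum_{J\ne[m]}p_JG_J$ is such a representation. The only integer at which $G_i$ is negative is $3i$. The polynomial $F$ has the $2m$ simple roots $3i\pm1\in\Gamma_M$. At each root all summands are nonnegative, so all of them vanish. Therefore $p_JG_J=F\tau_J$ for polynomials $\tau_J$ of degree at most $r$.

At the integers in $[-M,0]$ all $G_i$ are positive, so there $\tau_J\ge0$ and $\sum_J\tau_J=1$. If $i\notin J$, then $G_J(3i)>0>F(3i)$, so $\tau_J(3i)\le0$. Group the sets $J$ according to the least index that they omit, and sum the $\tau_J$ in each group. For at least one index $i$, the resulting polynomial $\rho$ satisfies
\[
\rho(0)\ge\frac1m,\qquad \rho(3i)\le0,\qquad 0\le\rho\le1\ \text{ on }\Z\cap[-M,0].
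\]

Let $\|\cdot\|_\infty$ be the maximum norm on $[-M,0]$. Markov's inequality states that $\|p'\|_\infty\le\theta\|p\|_\infty$ for $\deg p\le r$, where $\theta=2r^2/M=1/(12m^2)$. Every point of the interval is within $1/2$ of an integer in it. Hence $\|\rho\|_\infty\le1+\theta\|\rho\|_\infty/2$, and so $\|\rho\|_\infty\le2$. Iterating Markov's inequality gives $|\rho^{(j)}(0)|\le2\theta^j$. By Taylor's formula,
\[
|\rho(3i)-\rho(0)|\le2\sum_{j\ge1}\frac{(3m\theta)^j}{j!}=2\big(e^{1/(4m)}-1\big)<\frac1m ,
\]
which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:width}
For all sufficiently large $n$ and all $1\le w\le n$, there are quadratic constraints $g_1,\dots,g_{w+1}$ with integer coefficients bounded by $n^{O(1)}$ such that $f=g_1\cdots g_{w+1}$ has the following properties.
\begin{enumerate}
\item The minimum of $f$ on $\G_+$ is $0$, and $f$ has an SA$^*$ certificate of degree $2w+2$ and product width $w+1$.
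\item Every representation of $f$ of width $w$ has degree greater than $n/100$ and size $2^{\Omega(n)}$.
\item For some $\varepsilon>0$, the degree bound also holds for $f+\varepsilon$.
\end{enumerate}
The implied constants do not depend on $w$.
\end{theorem}

\begin{proof}
Let $m=w+1$, $r=\lfloor n/100\rfloor$ and $M=24m^2r^2$. Since $\log M=O(\log n)$, we have $\nu(r,M)\le n$ for large $n$. Put $g_i=G_i(u)$, with $u$ from Lemma~\ref{lem:gadget}. The polynomial $f$ is its own certificate. The form $u$ attains the value $2$, and such a point is feasible with $f=0$. This proves (1). Part (2) follows from Lemma~\ref{lem:line} and Proposition~\ref{prop:lift}.

The nonnegative functions of degree at most $r$ on $\{0,1\}^n$ form a polyhedral cone. The functions with a representation of width $w$ and degree at most $r$ form a linear image of a finite product of such cones. This image is closed and does not contain $f$, which proves (3).
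\end{proof}

\subsection{Refutations}
We turn to infeasible systems. The functional below takes its signs from the parities of the exponents, like the semiorderings behind the example of Jacobi and Prestel \cite{JP01}. Its magnitudes are the log-normal moments $\lambda^{\|\alpha\|^2}$, familiar from the work of Stieltjes. We need to realize such sequences by measures on a bounded integer grid.

\begin{lemma}\label{lem:moment}
Let $k,r\ge1$ and $\lambda\ge20k$ be integers, and let $A=\{0,\dots,r\}^k$. Let $b\in\R^A$ satisfy $|b_\alpha|\le3/2$ for all $\alpha$, and $b_\alpha\ge1/2$ for all even $\alpha$. Then there is a nonnegative measure $\omega$ on $\{\pm\lambda^{2j}:0\le j\le r\}^k$ with
\[
\int z^\alpha\,d\omega=b_\alpha\lambda^{\|\alpha\|^2}\qquad\text{for all }\alpha\in A .
\]
\end{lemma}

\begin{proof}
For $\xi\in\R^A$ we define a signed measure $\omega_\xi$. For $\beta\in A$ and $\epsilon\in\{\pm1\}^k$, it gives the point $(\epsilon_1\lambda^{2\beta_1},\dots,\epsilon_k\lambda^{2\beta_k})$ the mass
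\[
2^{-k}\lambda^{-\|\beta\|^2}\cdot
\begin{cases}\xi_\beta&\text{if $\beta$ is even,}\\
|\xi_\beta|+\epsilon^\beta\xi_\beta&\text{otherwise.}\end{cases}
\]
This measure is nonnegative as soon as $\xi_\beta\ge0$ for all even $\beta$. Summing over $\epsilon$ gives
\[
\lambda^{-\|\alpha\|^2}\int z^\alpha\,d\omega_\xi=\sum_{\beta\in A}\lambda^{-\|\alpha-\beta\|^2}\phi_{\alpha\beta}(\xi_\beta),
\]
where $\phi_{\alpha\beta}(t)$ equals $t$ if $\alpha\equiv\beta\pmod2$, equals $|t|$ if $\alpha$ is even and $\beta$ is not, and equals $0$ otherwise. Write the right-hand side as $\xi_\alpha+\Phi(\xi)_\alpha$, where $\Phi$ collects the summands with $\beta\ne\alpha$. Then $\Phi(0)=0$, and in the maximum norm $\Phi$ has Lipschitz constant at most
\[
\sum_{\gamma\in\Z^k\setminus\{0\}}\lambda^{-\|\gamma\|^2}\le\Big(1+\frac2{\lambda-1}\Big)^k-1\le e^{2/19}-1<\frac18 .
\]
By Banach's fixed point theorem there is $\xi$ with $\xi=b-\Phi(\xi)$, and $\omega_\xi$ has the required moments. We have $\|\xi\|_\infty\le\frac87\cdot\frac32<2$, and hence $\|\xi-b\|_\infty\le1/4$. So $\xi_\beta>0$ for all even $\beta$.
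\end{proof}

\begin{definition}
For integers $w,r\ge1$ let $k=2w$, $\lambda=40w$, $M=\lambda^{2r+4}$ and $H=-1-z_1\cdots z_k$. Let $\psi(\alpha)=1$ if $\alpha\in\N^k$ has at most $w$ odd entries, and $\psi(\alpha)=-1$ otherwise. We define a linear functional on $\R[z_1,\dots,z_k]$ by
\[
L(z^\alpha)=\psi(\alpha)\,\lambda^{\|\alpha\|^2}.
\]
\end{definition}

\begin{lemma}\label{lem:functional}
Let $P$ be a product of at most $w$ distinct polynomials among $z_1,\dots,z_k,H$. Then $L(Pp)\ge0$ for every polynomial $p$ of degree at most $r$ that is nonnegative on $\Gamma_M^k$.
\end{lemma}

\begin{proof}
We choose $\gamma\in\{0,1,2\}^k$ and define $b_\alpha$ by $L(Pz^\alpha)=b_\alpha\lambda^{\|\alpha+\gamma\|^2}$.

If $P=z_J$ with $|J|\le w$, take $\gamma=\mathbf 1_J$. Then $b_\alpha=\psi(\alpha+\gamma)$, which equals $1$ for even $\alpha$.

If $P=Hz_J$ with $|J|\le w-1$, take $\gamma=\mathbf 1_J+\mathbf 1_{[k]}$. Then
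\[
b_\alpha=-\psi(\alpha+\gamma)-\psi(\alpha+\mathbf 1_J)\,\lambda^{\|\alpha+\mathbf 1_J\|^2-\|\alpha+\gamma\|^2}.
\]
The second summand has absolute value at most $\lambda^{-k}\le1/2$. For even $\alpha$, the vector $\alpha+\gamma$ has $2w-|J|\ge w+1$ odd entries, so the first summand equals $1$.

In both cases Lemma~\ref{lem:moment} applies to $b$. Expanding $\|\alpha+\gamma\|^2$, we obtain
\[
L(Pp)=\lambda^{\|\gamma\|^2}\int p(\lambda^{2\gamma_1}z_1,\dots,\lambda^{2\gamma_k}z_k)\,d\omega(z).
\]
The integral evaluates $p$ only at points of $\Gamma_M^k$, so it is nonnegative.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $n$ and $w\ge1$ be such that $r=\lfloor n/(750\,w\log(2w))\rfloor\ge1$. There are affine forms $u_1,\dots,u_{2w}$ in $n$ variables, with integer coefficients of $O(n)$ bits, such that the following holds for the proper constraints
\[
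u_1,\ \dots,\ u_{2w},\qquad h=-1-u_1\cdots u_{2w}.
\]
\begin{enumerate}
\item There is a refutation of degree $2w$ in SA$^*$, SONC$^*$ and SDSOS$^*$. There is an SOS$^*$ refutation of degree $5w$ and product width $w+1$.
\item Every representation of $-1$ of width $w$ has degree greater than $r$ and size at least $\exp(r^2/(2n))$.
\item The same bounds hold for every representation of width $w$ of $u_1\cdots u_{w+1}$. In particular they hold over the feasible linear constraints $u_1,\dots,u_{w+1}$ alone.
\end{enumerate}
For fixed $w$ these bounds are $\Omega(n)$ and $2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
With $M=(40w)^{2r+4}$ we have
\[
\nu(r,M)\le115r+48r\log(40w)\le375\,r\log(2w).
\]
So $2w\,\nu(r,M)\le n$, and we take $u_1,\dots,u_{2w}$ as in Proposition~\ref{prop:lift}. Their coefficients are bounded by $(r+1)M\le2^n$, and they have a common zero on the hypercube.

(1) Put $p=u_1\cdots u_w$ and $q=u_{w+1}\cdots u_{2w}$. The first refutation is $-1=h+pq$. Since $hp+p^2q=-p$, the second is
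\[
-1=h+\tfrac14(q+1)^2\cdot p+\tfrac14(q-1)^2\cdot hp+\tfrac14\big((q-1)p\big)^2\cdot q .
\]

(2), (3) Let $F=-1$ or $F=z_1\cdots z_{w+1}$. In both cases $L(F)<0$. Suppose that $F$ has a grid representation on $\Gamma_M^{2w}$ of width $w$ and degree $r$ with respect to $z_1,\dots,z_{2w},H$. Both sides have degree at most $r+2<|\Gamma_M|$ in each variable, so they are equal as polynomials. Lemma~\ref{lem:functional} then gives $L(F)\ge0$, a contradiction. Proposition~\ref{prop:lift} completes the proof.
\end{proof}

\begin{corollary}\label{cor:noputinar}
For every ground set $\GEN$, the system GEN does not contain SA$^*$. Neither does GEN$^*$ restricted to any fixed product width. For each fixed $w\ge1$, SOS$^*$ refutations of product width $w+1$ can have constant degree and polynomial size when those of product width $w$ need linear degree and exponential size.
\end{corollary}

\begin{proof}
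Fix $w$ in Theorem~\ref{thm:main} and let $n$ grow. Multipliers of constant degree have polynomially many terms.
\end{proof}

\subsection{Integer linear programs}
The separation persists, with a weaker bound, when the objective and all proper constraints are linear.

\begin{corollary}\label{cor:ilp}
There is $c>0$ such that, for all large $N$, some $0/1$ linear minimization problem in at most $N$ variables has the following properties. Its optimal value is $1$, and SA$^*$ certifies this in degree two. For every ground set $\GEN$, the best lower bound with a GEN certificate of degree at most $c\sqrt N$ is $0$.
\end{corollary}

\begin{proof}
Take $u_1,u_2,h$ from Theorem~\ref{thm:main} with $w=1$ and $n=\lfloor\sqrt N\rfloor$. For each monomial $x_ix_j$ of $h$ introduce a Boolean variable $v_{ij}$ and the constraints
\begin{equation}\label{eq:lin}
x_i-v_{ij},\qquad x_j-v_{ij},\qquad 1+v_{ij}-x_i-x_j .
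\end{equation}
Let $\tilde h$ be the affine form obtained from $h$ by replacing $x_ix_j$ with $v_{ij}$. We minimize a further Boolean variable $x_0$ subject to the constraints \eqref{eq:lin}, $u_1$, $u_2$ and $x_0+\tilde h$. There are at most $n^2/4+n+1\le N$ variables. A feasible point is given by $x_0=1$, $u_1=u_2=0$ and $v_{ij}=x_ix_j$.

Writing $v=v_{ij}$, the identities
\begin{align*}
x_ix_j-v&=x_j(x_i-v)+v(x_j-v)+(v^2-v),\\
v-x_ix_j&=x_i(1+v-x_i-x_j)+v(1-x_i)+(x_i^2-x_i)
\end{align*}
show that $h-\tilde h\in\cH^2$. Hence $x_0-1=(x_0+\tilde h)+u_1u_2+(h-\tilde h)\in\cH^2$.

The bound $0$ is certified by the constraint $x_0$. Suppose that $x_0-\varepsilon$ has a GEN certificate of degree $D$ for some $\varepsilon>0$. Substitute $x_0=0$ and $v_{ij}=x_ix_j$. The multipliers remain nonnegative, and the constraints \eqref{eq:lin} become nonnegative functions of degree at most two. After division by $\varepsilon$ we obtain a representation of $-1$ of width one and degree at most $2D+2$ with respect to $u_1,u_2,h$. Theorem~\ref{thm:main} gives $2D+2>\lfloor n/750\rfloor$.
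\end{proof}

We do not know whether the square root is necessary.

\begin{problem}
Does Corollary~\ref{cor:ilp} hold with $cN$ in place of $c\sqrt N$?
\end{problem}

\section{All Dependencies on the Boolean Hypercube}\label{sec:all}

It remains to compare the four Putinar-like systems. The containment of SONC in SDSOS is the new part of the next lemma. The other containments appear in \cite{KdW19}.

\begin{lemma}\label{lem:putinar}
On the Boolean hypercube, SDSOS and SONC are polynomially equivalent. Both are contained in SA, and SA is contained in SOS.
\end{lemma}

\begin{proof}
A polynomial of degree at most $2D$ that vanishes on the hypercube has a certificate of degree at most $2D$ in each of the four systems. Indeed, expand the $q_i$ in \eqref{eq:ideal}. Each monomial belongs to $\SA$. It is also a product $pq=\frac14(p+q)^2-\frac14(p-q)^2$ of monomials $p,q$ of degree at most $D-1$, and these squares belong to the other three ground sets. Signs are absorbed by $\pm(x_i^2-x_i)$.

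So, to convert a certificate of degree $D$ into one of degree at most $2D$, it suffices to rewrite each multiplier on the hypercube over the new ground set, with at most twice the degree. From SDSOS to SONC nothing has to be done. From SONC to SDSOS and to SA we use Lemma~\ref{lem:circuit}(2) and (1). From SA to SOS we replace a product of literals by its square.
\end{proof}

\begin{theorem}\label{thm:all}
On the Boolean hypercube, the eight systems fall into exactly five classes of polynomial equivalence:
\[
\{\mathrm{SDSOS},\mathrm{SONC}\},\quad\{\mathrm{SA}\},\quad\{\mathrm{SOS}\},\quad
\{\mathrm{SDSOS}^*,\mathrm{SONC}^*,\mathrm{SA}^*\},\quad\{\mathrm{SOS}^*\}.
\]
One class is contained in another if and only if Figure~\ref{fig} has a directed path from the first to the second. In particular, SOS and SA$^*$ are polynomially incomparable, and SOS$^*$ strictly contains both.
\end{theorem}

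\begin{proof}
Every system is contained in its starred version. Together with Theorem~\ref{thm:equal} and Lemma~\ref{lem:putinar}, this gives all equivalences and containments in the figure. By transitivity, any further containment would contradict one of the following three statements.

\emph{SOS does not contain SA$^*$.} This is a case of Corollary~\ref{cor:noputinar}.

\emph{SA$^*$ does not contain SOS.} We use the known example $f=(1-\sum_ix_i)^2$ without proper constraints; cf.\ \cite[Section 3.1]{KdW19}. On the hypercube, an SA$^*$ certificate writes $f$ as a positive combination of terms. One of them is positive at $0$, so it has the form $\overline{x}_K$. Like $f$, it vanishes at all unit vectors. Hence $K=[n]$, and the degree is at least $n$.

\emph{SONC does not contain SA.} Examples without a SONC certificate go back to \cite[Theorem 5.1]{DKW18}. Here we take $f=(1-x_1)(1-x_2)(1-x_3)$ without proper constraints. In a SONC certificate, some summand $sg$ with $g\in\G$ is positive at $0$. Then $g=1$ or $g=1-x_i$, so $g$ is positive at two of the first three unit vectors. At these points $f$ vanishes, and hence so does $s$. This contradicts Lemma~\ref{lem:circuit}(3).
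\end{proof}

\end{document}
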